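# The Capacity of Over-the-Air Aggregation for Wireless Federated Learning at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server needs the sum of vectors held by $N$ workers that share a Gaussian multiple-access channel. At equal signal-to-noise ratio (SNR) $P$, lattice codes compute a modulo sum at rate $\frac12\log(P+\frac1N)$, while the standard converse is the cut-set bound $\frac12\log(P+1)$. We prove that the lattice rate is the capacity for every $N$ once $P\ge40$, about 16 dB. For arbitrary SNRs above this threshold, the capacity is $-\frac12\log\varepsilon$, where $\varepsilon$ is the error of uncoded over-the-air computing with optimal power control. The same converse determines the least mean-square error for sums of independent Gaussian gradients. With one channel use per entry, uncoded transmission is exactly optimal, even for unequal path losses and gradient variances. With $\ell\ge2$ uses per entry and unit variances, the least error is $\varepsilon^\ell$. As $N\to\infty$, we obtain the capacity for all $P\ge4$, and to within $0.062$ bit for every $P$.

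## Nomenclature

| Symbol | Definition |
|---|---|
| $N$, $d$, $n$ | Numbers of workers, gradient entries and channel uses |
| $P_i=h_i^2$ | Received SNR of worker $i$ |
| $W_i$, $X_i$ | Local gradient and channel input of worker $i$ |
| $S$, $Y$ | Desired aggregate and channel output |
| $\varepsilon(a)$ | Error of optimal uncoded aggregation |
| $\alpha$, $b_i$, $\pi_i$ | Receive scaling, misalignments and worker weights |
| $O_\Sigma$ | Auxiliary Gaussian observation |
| $G(\Sigma)$, $J(\Sigma)$ | Information deficit and its slope matrix |

## I. Introduction

Every frame of wireless federated learning (WFL) ends with the server estimating a sum of local gradients. Over-the-air computing (OAC) lets the channel do the addition, but the farthest worker limits its accuracy. Dong et al. [1] avoid this near-far effect with orthogonal channels and offset the extra bandwidth by principal component analysis. In their convergence bounds, the channel enters through the error of the aggregated gradient. Behind such designs lies a basic question: for given powers, path losses and bandwidth, how accurately can *any* scheme deliver the sum?

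**Related works and motivations.** Particular analog and digital WFL schemes are compared in [2], [3], and convergence-rate limits over a multiple-access channel are studied in [4]. Among uncoded schemes, a threshold power control is optimal [5], [6]. This leaves open whether coding does better.

Nazer and Gastpar [7] studied the sum of $N$ independent unit Gaussians at equal SNR $P$, with an integer number $\ell$ of channel uses per entry. Their lattice scheme has error $(P+1/N)^{-\ell}$. Their lower bound is $N(1+NP)^{-\ell}$, which matches only at $\ell=1$.

For digital sums, compute-and-forward [8] achieves the rate $\frac12\log(P+1/N)$. The case $N=2$ is the rate $\frac12\log(P+\frac12)$ of physical-layer network coding [9], [10], and unequal gains are treated in [8], [11]. The cut-set bound is $\frac12\log(P+1)$. Whether the lattice rate can be improved is a long-standing question. To our knowledge, no converse below the cut-set bound was known.

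**Contributions.**

- We prove an information inequality for the Gaussian multiple-access channel that holds for arbitrary independent inputs and every blocklength (Theorem 1). Its only SNR requirement is $P_i\ge40$.
- We deduce the capacity of digital aggregation for every $N$ and all SNRs in this range (Theorem 2). Compute-and-forward with threshold power control attains it.
- We deduce the least error of analog aggregation (Theorem 3). In this range, this closes the gap in [7] and shows that the uncoded scheme of [5], [6] is optimal among all codes.
- For many workers, we lower the threshold to $P\ge4$ and improve the cut-set bound at every SNR (Theorem 4).

The converses are the new part, and the matching schemes are those of [5]–[8] or adaptations of them. Our proof uses auxiliary receivers, a technique developed systematically in [12]. It also uses the concavity of mutual information in the SNR matrix [14], [15] and the linear-estimator argument behind single-crossing results [16]. Its comparison of two resolutions is in the spirit of Tao's discrete entropy power inequality [17].

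**Organization and notations.** Section II collects tools, and Section III defines the problem. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

Logarithms are natural, $x_+=\max\{x,0\}$, and $\preceq$ is the semidefinite order. The $i$th unit vector is $e_i$. We write $X_{-i}$ for the inputs of all workers other than $i$.

## II. Preliminaries

### A. Gaussian Observations

Let $X$ be a finitely supported random $N\times n$ matrix with rows $X_i$. For $0\prec\Sigma\preceq I$, put $K=\Sigma^{-1}$ and
$$O_\Sigma=(K-I)^{1/2}X+\tilde Z,$$
where $\tilde Z$ is independent standard Gaussian noise. With $\hat X=\mathbb E[X\mid O_\Sigma]$, let
$$M(\Sigma)=\tfrac1n\mathbb E[(X-\hat X)(X-\hat X)^T].$$

By sufficiency, an observation $BX+\tilde Z$ is equivalent to $O_\Sigma$ when $B^TB=K-I$. In particular, if $\Sigma'\preceq\Sigma$, then $O_{\Sigma'}$ is equivalent to $O_\Sigma$ together with an observation $H^{1/2}X+Z'$, where $H=\Sigma'^{-1}-\Sigma^{-1}$ and $Z'$ is fresh noise.

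**Fact 1** ([13]–[15]). *For any such law of $X$, the map $K\mapsto I(X;O_{K^{-1}})$ is continuous, nondecreasing and concave on $\{K\succeq I\}$. Its gradient is $\frac n2M(K^{-1})$.*

The concavity holds in every symmetric direction $H$, including indefinite ones. Indeed, the second derivative is $-\frac12\mathbb E\|\Phi^{1/2}(H\otimes I_n)\Phi^{1/2}\|_F^2$, where $\Phi$ is the posterior covariance of the stacked rows of $X$.

We measure how far the information falls short of that of standard Gaussian inputs. Define
$$G(\Sigma)=-\tfrac12\log\det\Sigma-\tfrac1nI(X;O_\Sigma),\qquad J(\Sigma)=K-KM(\Sigma)K.\tag{1}$$
For $0<\sigma\le1$, let $G_i(\sigma)$, $J_i(\sigma)$ and $M_i(\sigma)$ be the corresponding scalars for the single row $X_i$.

**Lemma 1.** *Let the rows be independent with $\mathbb E\|X_i\|^2\le n$, and let $0\prec\Sigma'\preceq\Sigma\preceq I$. Then:*

*(a) $0\preceq J(\Sigma)\preceq J(\Sigma')$.*

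*(b) The function $G$ is nonnegative and nonincreasing, and*
$$\tfrac12\operatorname{tr}[J(\Sigma)(\Sigma-\Sigma')]\le G(\Sigma')-G(\Sigma)\le\tfrac12\operatorname{tr}[J(\Sigma')(\Sigma-\Sigma')].$$

*(c) $J(\Sigma)_{ii}\le J_i(1/K_{ii})$.*

*Proof:* See Appendix A.

### B. Lattices

**Fact 2** (Siegel [18]). *Let $\Lambda\subset\mathbb R^m$, $m\ge2$, be a Haar-random lattice of covolume $v$. The expected number of its nonzero points in a measurable set $\mathcal T$ is $\operatorname{vol}(\mathcal T)/v$.*

**Fact 3** (Nazer and Gastpar [8]). *Consider the real channel $\sum_i\tilde h_iX_i+Z$ with unit input powers and unit noise. For any $\alpha$, the sum of messages in $\mathbb F_p^k$ can be decoded with vanishing error probability at every rate below*
$$-\tfrac12\log\Big[\alpha^2+\sum_i(1-\alpha\tilde h_i)^2\Big].$$
*The prime $p$ and the length $k$ depend on the blocklength.*

## III. System Model and Problem Description

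### A. Problem Description

In one frame, the server receives
$$Y=\sum_{i=1}^Nh_iX_i+Z\in\mathbb R^n,\qquad \mathbb E\|X_i\|^2\le n,\qquad Z\sim\mathcal N(0,I_n).\tag{2}$$
The gains $h_i=\sqrt{P_i}>0$ are fixed and known. They include the power budgets and path losses. Worker $i$ chooses $X_i$ as an arbitrary function of $W_i$, and the server wants $S=\sum_iW_i$. Shared randomness is allowed if the power constraints hold for each of its values. Orthogonal access and OAC are both special cases of this model.

*Digital aggregation.* The $W_i$ are independent and uniform on a finite abelian group $\mathbb G_n$. The rate is $\frac1n\log|\mathbb G_n|$. The capacity $C$ is the supremum of the rates attainable with vanishing error probability as $n\to\infty$, over all groups and codes.

*Analog aggregation.* The $W_i\sim\mathcal N(0,s_i^2I_d)$ are independent, with $s_i>0$. They model the parts of the local gradients that the server cannot predict. A code uses $n=\lfloor\ell d\rfloor$ channel uses and has error $\frac1d\mathbb E\|\hat S-S\|^2$. Let $D(\ell)$ be the infimum of this error over all $d$ and all codes.

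### B. Signal Model for Uncoded Aggregation

Suppose worker $i$ holds $a_iV_i$, where $a_i>0$ and the $V_i$ are independent, centered and of unit power. It sends a multiple of $V_i$, and the server outputs $\alpha Y$. The least error per entry is [5], [6]
$$\varepsilon(a)=\min_{\alpha\ge0}\Big\{\alpha^2+\sum_i(a_i-\alpha h_i)_+^2\Big\}.\tag{3}$$

From now on, $\alpha>0$ is the unique minimizer and $b_i=(a_i-\alpha h_i)_+$. The optimal scheme is
$$X_i=\min\Big\{1,\frac{a_i}{\alpha h_i}\Big\}V_i,\qquad \alpha Y=\sum_ia_iV_i+\alpha Z-\sum_ib_iV_i.\tag{4}$$
Setting the derivative in (3) to zero gives
$$\alpha=h^Tb,\qquad \varepsilon(a)=\alpha^2+\|b\|^2=a^Tb.\tag{5}$$
Hence the weights $\pi_i=a_ib_i/\varepsilon(a)$ form a probability vector. We abbreviate $\varepsilon=\varepsilon(1,\dots,1)$. When all SNRs equal $P$, we have $\varepsilon=1/(P+1/N)$.

## IV. Algorithm Design and Optimality Analysis

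**Condition 1** (SNR). *$P_i\ge40$ for every worker $i$.*

**Theorem 1.** *Assume Condition 1. Let $X_1,\dots,X_N$ in (2) be independent, and let $S$ be any random variable such that $Z$ is independent of $(S,X)$. Then, for every $n$ and every $a\in(0,\infty)^N$,*
$$I(S;Y)\le\sum_i\pi_iI(S;X_{-i})+\frac n2\sum_i\pi_i\log\frac{a_i^2}{\varepsilon(a)}.\tag{6}$$

*Proof:* See Appendix B.

The proof introduces one auxiliary receiver per worker. The SNR matrices of these receivers are tilted in different directions, and a slightly enhanced version of the true receiver dominates their average. Concavity, applied conditionally on $S$, then gives (6) up to deficit terms $G$. These terms vanish for standard Gaussian inputs, but for a general code they appear with both signs. We apply the comparison at two resolutions so that the unfavorable terms are absorbed.

### A. Digital Aggregation

**Theorem 2.** *Under Condition 1,*
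$$C=-\frac12\log\min_{\alpha\ge0}\Big\{\alpha^2+\sum_i\big(1-\alpha\sqrt{P_i}\big)_+^2\Big\}.$$
*In particular, $C=\frac12\log(P+1/N)$ when all SNRs equal $P\ge40$.*

*Proof:* See Appendix C.

**Remark 1** (Near-far effect). Let worker 1 be the weakest. By (3),
$$\tfrac12\log(P_1+1/N)\le C\le\tfrac12\log(P_1+1).$$
The upper bound is attained if and only if $h_i\ge h_1+1/h_1$ for all $i\ne1$. To see this, note that $\alpha^2+(1-\alpha h_1)_+^2$ is minimized only at $\alpha=h_1/(1+h_1^2)$, and all other terms must vanish there.

**Remark 2** (Other functions and unequal rates). Let the messages have rates $R_i$, and let the server decode any function $S$ that is one-to-one in each message when the others are fixed. By Fano's inequality,
$$I(S;Y)-I(S;W_{-i})=H(S\mid W_{-i})-H(S\mid Y)=nR_i-o(n).$$
Taking $a_i=e^{R_i}$ in (6) gives $\varepsilon(e^{R_1},\dots,e^{R_N})\le1$. Thus, under Condition 1, decoding a nonlinear function of this kind cannot beat the rate of Theorem 2 either.

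### B. Analog Aggregation

**Theorem 3.** *Under Condition 1, for every $\ell>0$,*
$$D(\ell)\ge\varepsilon\big(s_1^{1/\ell},\dots,s_N^{1/\ell}\big)^\ell.\tag{7}$$
*Equality holds in the following cases.*

*(a) $\ell=1$, with arbitrary variances. The uncoded scheme (4) is optimal.*

*(b) Any real $\ell\ge2$, with equal variances $s_i^2=s^2$. Then $D(\ell)=s^2\varepsilon^\ell$.*

*Proof:* See Appendix D.

Part (b) is attained by Algorithm 1, stated for $s=1$. It adapts the modulo-lattice refinement of [7], [19] to unequal gains and non-integer $\ell$.

**Algorithm 1** (Two-stage aggregation).

1. Set $m=n-d$ and choose $\gamma>0$. Let $B:\mathbb R^d\to\mathbb R^m$ multiply by $\gamma$ and pad with zeros. Share a lattice $\Lambda\subset\mathbb R^m$ and independent uniform dithers $U_i\in\mathbb R^m/\Lambda$.
2. In the first $d$ uses, the workers send $W_i$ by (4) with all $a_i=1$. The server receives $Y^{(1)}$.
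3. Worker $i$ finds the shortest vector $V_i$ in $BW_i+U_i+\Lambda$. In the remaining uses, it sends $V_i$ by (4) if $\|V_i\|^2\le m$, and is silent otherwise. The server receives $Y^{(2)}$.
4. The server picks a point $\hat T$ of a decoding set $\mathcal T$ that is congruent to $\alpha Y^{(2)}-\alpha BY^{(1)}-\sum_iU_i$ modulo $\Lambda$. It sets $\hat T=0$ if there is none.
5. The server outputs $\hat S=\alpha Y^{(1)}+\frac{\gamma}{1+\gamma^2}\hat T_{1:d}$.

### C. Many Workers at Arbitrary SNR

Write $C_N(P)$ for the capacity when all SNRs equal $P$, and define
$$\phi(P)=\begin{cases}\log(1+P/4),&P\le4,\\ \frac12\log P,&P\ge4.\end{cases}$$

**Theorem 4.** *For all $P>0$ and $N\ge2$,*
$$C_N(P)\le\phi(P)+\frac12\log\frac N{N-1}+\frac{\log(1+N^2P)}{2N}.\tag{8}$$
*Consequently, $\lim_{N\to\infty}C_N(P)=\frac12\log P$ for $P\ge4$. For every $P$, the limit is at most $\phi(P)$ and within $0.062$ bit of it.*

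*Proof:* See Appendix E.

Since $\phi(P)\le P/4$, aggregation in the many-worker limit costs each worker at least twice the minimum energy per bit of a point-to-point link.

## V. Numerical Results

The table evaluates the formulas above, in bits per real channel use.

| $N$ | $P$ | Cut-set bound | New converse | Achievable |
|---|---|---|---|---|
| $2$ | $40$ | $2.679$ | $2.670$ | $2.670$ |
| $\infty$ | $10$ | $1.730$ | $1.661$ | $1.661$ |
| $\infty$ | $4$ | $1.161$ | $1.000$ | $1.000$ |
| $\infty$ | $1$ | $0.500$ | $0.322$ | $0.265$ |

At high SNR the old gap is numerically small, and our results close it exactly. At low SNR the improvement is larger.

For analog aggregation with unit variances, uncoded orthogonal access spends $N$ uses per entry and has error $\sum_i(1+NP_i)^{-1}$. With $N=10$ and $P=100$, this is about $10^{-2}$ for ten uses. The optimal error is about $10^{-2}$ for one use and $10^{-4}$ for two.

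Condition 1 is mild for the FMNIST link budget of [1]. Spreading 200 mW over about $3.3\times10^4$ entries gives the farthest worker, at 476 m, a mean SNR near 35 dB.

## VI. Concluding Remarks

Above a fixed SNR threshold, the error of uncoded aggregation determines both the digital capacity and the optimal analog error. The threshold does not depend on the number of workers or on the spread of their path losses.

Some threshold is necessary, since $\frac12\log(P+1/N)$ is negative for small $P$. The value 40 is not optimized. The exact capacity below it remains open for finite $N$, as does the many-worker limit for $P<4$. We have not shown that (7) is tight outside the two stated cases. Finally, the results concern one frame with static gains and independent inputs. They do not cover fast fading or feedback, and they do not bound the number of training frames.

## Appendix A: Proof of Lemma 1

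(a) Let $K'=\Sigma'^{-1}$ and $H=K'-K$. Represent $O_{\Sigma'}$ as $(O_\Sigma,O')$ with $O'=H^{1/2}X+Z'$. The estimator
$$\tilde X=\hat X+\Sigma'H^{1/2}(O'-H^{1/2}\hat X)$$
satisfies
$$K'(X-\tilde X)=K(X-\hat X)-H^{1/2}Z'.$$
The two terms on the right are independent. The conditional mean has the least error covariance, so
$$K'M(\Sigma')K'\preceq KM(\Sigma)K+H.$$
This is $J(\Sigma')\succeq J(\Sigma)$. By independence and the power constraints, $M(I)$ is diagonal with entries at most 1. Hence $J(\Sigma)\succeq J(I)\succeq0$.

(b) Fact 1 and $dK=-K\,d\Sigma\,K$ give
$$dG=\tfrac12\operatorname{tr}[(\Sigma-M)\,dK]=-\tfrac12\operatorname{tr}[J\,d\Sigma].$$
Integrate along the segment from $\Sigma$ to $\Sigma'$ and use (a). Boundary cases follow by continuity. Nonnegativity follows from $G(I)=0$.

(c) The entry $(KMK)_{ii}$ is $1/n$ times the least mean-square error in estimating $\sum_jK_{ij}X_j$ from $O_\Sigma$. Revealing $X_{-i}$ cannot increase this error. What then remains is to estimate $K_{ii}X_i$ from an observation of $X_i$ at SNR $K_{ii}-1$. Thus $(KMK)_{ii}\ge K_{ii}^2M_i(1/K_{ii})$, which is (c). ∎

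## Appendix B: Proof of Theorem 1

### Step 1: Reductions

We may take $S$ to be finite-valued. Indeed, $I(S;Y)$ is the supremum over finite quantizations of $S$, and quantizing cannot increase $I(S;X_{-i})$.

We may also take each $X_i$ to be finitely supported. Round its coordinates toward zero on finite grids that become fine and exhaust the line. This preserves independence and the power constraints, and it cannot increase $I(S;X_{-i})$. Lower semicontinuity of mutual information then passes (6) to the limit.

Next, let $\mathcal A=\{i:b_i>0\}$, which is nonempty by (5). Let $X_0$ collect the inputs outside $\mathcal A$, and put
$$Y_{\mathcal A}=\sum_{i\in\mathcal A}h_iX_i+Z,\qquad S'=(S,X_0).$$
Independence gives, for $i\in\mathcal A$,
$$I(S;Y)\le I(S;X_0)+I(S';Y_{\mathcal A}),\qquad I(S;X_{-i})=I(S;X_0)+I(S';X_{\mathcal A\setminus\{i\}}).$$
Deleting the workers outside $\mathcal A$ changes neither $\alpha$, $\varepsilon(a)$ nor the nonzero weights. So we may assume that all $b_i>0$, that is, $a=b+\alpha h$.

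If only one worker remains, then $a_1^2/\varepsilon(a)=1+P_1$, and (6) is the point-to-point capacity bound. We therefore assume that at least two remain.

Finally, (6) is invariant under scaling of $a$, so we normalize $\varepsilon(a)=1$. We must prove $\delta\le0$, where
$$\delta=\frac1n\Big[I(S;Y)-\sum_i\pi_iI(S;X_{-i})\Big]-\frac12\sum_i\pi_i\log a_i^2.$$

### Step 2: Auxiliary receivers

By (5) and Condition 1, $\alpha=h^Tb\ge\sqrt{40}\,\|b\|$. Since $\alpha^2+\|b\|^2=1$, we get $\alpha^2\ge40/41$ and
$$a_i^2\ge\alpha^2h_i^2\ge\frac{1600}{41}>39.$$

Put $q_i=e_i/a_i$ and $v_i=q_i-b$. Then
$$a^Tq_i=a^Tb=1,\qquad \sum_i\pi_iq_i=b,\qquad v_i\in a^\perp,\qquad \sum_i\pi_iv_i=0.$$
The $q_i$ are orthogonal and $v_i=\sum_j\pi_j(q_i-q_j)$, so
$$\|q_i\|^2\le\tfrac1{39},\qquad \|q_i-q_j\|^2\le\tfrac2{39},\qquad \|v_i\|^2\le\tfrac2{39}.\tag{9}$$

Let $\Pi$ be the orthogonal projector onto $a^\perp$. Call a symmetric matrix $A$ *admissible* if $\frac12\Pi\preceq A\preceq\frac23\Pi$, and let $A^+$ be its inverse on $a^\perp$. If $a^Tw=1$, every $x$ splits as $(x-uw)+uw$, with $u=a^Tx$ and $x-uw\in a^\perp$. In these coordinates $A+tww^T$ is block diagonal. Hence, for $t>0$,
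$$x^T(A+tww^T)^{-1}x=(x-uw)^TA^+(x-uw)+\frac{u^2}t,\tag{10}$$
$$\det(A+tww^T)=\frac{t\,\det(A|_{a^\perp})}{\|a\|^2}.\tag{11}$$

For admissible $A$ and $2\le t\le13$, define
$$\Sigma_0=A+bb^T,\qquad \Sigma_i=A+tq_iq_i^T.$$
We claim that
$$\Sigma_i\preceq I,\qquad \Sigma_0^{-1}\succeq I+hh^T,\qquad \Sigma_0^{-1}\succeq\sum_i\pi_i\Sigma_i^{-1}.\tag{12}$$

The first relation follows from (9), because $\frac23+\frac{13}{39}=1$.

For the other two, write $x=y+ub$ with $y\in a^\perp$. By (10), $x^T\Sigma_0^{-1}x=y^TA^+y+u^2$. Since $(I+hh^T)b=a$ and $h^Ty=-b^Ty/\alpha$,
$$x^T(I+hh^T)x=\|y\|^2+(h^Ty)^2+u^2\le\tfrac{41}{40}\|y\|^2+u^2\le y^TA^+y+u^2.$$
This is the second relation. Next, $x-uq_i=y-uv_i$, so (10) and $\sum_i\pi_iv_i=0$ give
$$\sum_i\pi_i\,x^T\Sigma_i^{-1}x=y^TA^+y+u^2\Big(\sum_i\pi_iv_i^TA^+v_i+\frac1t\Big).$$
The bracket is at most $\frac4{39}+\frac12<1$, which proves the third relation.

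### Step 3: Two comparison inequalities

Define
$$F(A)=G(A+bb^T),\qquad F_t(A)=\sum_i\pi_iG(A+tq_iq_i^T),\qquad g(t)=\sum_i\pi_iG_i(t/a_i^2).$$
Lemma 1(b) gives $g(t)\ge0$. The first comparison is
$$F(A)\le F_t(A)-g(t)-\delta\qquad\text{for admissible }A\text{ and }2\le t\le13.\tag{13}$$

To prove it, write $O_j=O_{\Sigma_j}$. By (12), $Y$ is a degraded version of $O_0$. Apply Fact 1 to the law of $X$ given each value of $S$. With the last relation in (12), this gives
$$I(X;O_0\mid S)\ge\sum_i\pi_iI(X;O_i\mid S).$$
Since $I(S;O_j)=I(X;O_j)-I(X;O_j\mid S)$, it follows that
$$I(S;Y)\le I(S;O_0)\le\sum_i\pi_i\big[I(X;O_0)-I(X;O_i)+I(S;O_i)\big].\tag{14}$$

By (1) and (11),
$$\tfrac1n\big[I(X;O_0)-I(X;O_i)\big]=\tfrac12\log t-G(\Sigma_0)+G(\Sigma_i).\tag{15}$$

By (10), $q_i^T\Sigma_i^{-1}q_i=1/t$, so $(\Sigma_i^{-1})_{ii}=a_i^2/t$. Given $X_{-i}$, the receiver $O_i$ therefore observes $X_i$ at SNR $a_i^2/t-1$. Hence
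$$\begin{aligned}I(S;O_i)&\le I(S;X_{-i})+I(X_i;O_i\mid X_{-i})\\&=I(S;X_{-i})+n\Big[\tfrac12\log\frac{a_i^2}t-G_i(t/a_i^2)\Big].\end{aligned}\tag{16}$$
Substituting (15) and (16) into (14) proves (13).

The second comparison is
$$F_t(A)\le\sum_i\pi_iF\Big(A-\frac t{t-1}v_iv_i^T\Big),\tag{17}$$
whenever $A$ and all the arguments on the right are admissible. Indeed, $b=q_i-v_i$, so the Cauchy–Schwarz inequality gives
$$bb^T\preceq tq_iq_i^T+\frac t{t-1}v_iv_i^T.$$
Now (17) follows because $G$ is nonincreasing.

### Step 4: Alternating between two resolutions

Put
$$A_0=\tfrac23\Pi,\qquad A_i=A_0-\tfrac{13}{12}v_iv_i^T,\qquad A_{ij}=A_i-2v_jv_j^T.$$
These matrices are admissible by (9), because $\frac23-\frac{37}{12}\cdot\frac2{39}=\frac{119}{234}>\frac12$.

Apply, in order, (17) with $t=13$, (13) with $t=2$, (17) with $t=2$, and (13) with $t=13$. Dropping the term $g(13)\ge0$, we obtain
$$\begin{aligned}F_{13}(A_0)&\le\sum_i\pi_iF(A_i)\\&\le\sum_i\pi_iF_2(A_i)-g(2)-\delta\\&\le\sum_{i,j}\pi_i\pi_jF(A_{ij})-g(2)-\delta\\&\le\sum_{i,j}\pi_i\pi_jF_{13}(A_{ij})-g(2)-2\delta.\end{aligned}$$
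Therefore
$$2\delta+g(2)\le\sum_{i,j}\pi_i\pi_j\big[F_{13}(A_{ij})-F_{13}(A_0)\big].\tag{18}$$

### Step 5: Absorbing the remaining deficit

Let $\Gamma_k=\frac12\Pi+13q_kq_k^T$. Then
$$\Gamma_k\preceq A_{ij}+13q_kq_k^T\preceq A_0+13q_kq_k^T\preceq I.$$
By Lemma 1(a) and (b), the right side of (18) is at most
$$\frac{37}{24}\sum_{i,k}\pi_i\pi_k\,v_i^TJ(\Gamma_k)v_i\le\frac{37}{24}\sum_{i,k}\pi_i\pi_k\,q_i^TJ(\Gamma_k)q_i.\tag{19}$$
The inequality in (19) holds because $J(\Gamma_k)\succeq0$ and the $v_i$ are the $q_i$ centered at their $\pi$-mean.

By (9) and (10),
$$q_i^T\Gamma_k^{-1}q_i=2\|q_i-q_k\|^2+\tfrac1{13}\le\tfrac7{39}.$$
Set $t_*=39/7$, so that $1/(\Gamma_k^{-1})_{ii}\ge t_*/a_i^2$. Apply Lemma 1(c), and then parts (a) and (b) for worker $i$ alone:
$$\begin{aligned}q_i^TJ(\Gamma_k)q_i&\le\frac{J_i(t_*/a_i^2)}{a_i^2}\\&\le\frac2{t_*-2}\big[G_i(2/a_i^2)-G_i(t_*/a_i^2)\big]\le\frac{14}{25}G_i(2/a_i^2).\end{aligned}$$
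Together with (18) and (19), this gives
$$2\delta+g(2)\le\frac{37}{24}\cdot\frac{14}{25}\,g(2)=\frac{259}{300}\,g(2).$$
Since $g(2)\ge0$, we conclude that $\delta\le0$. ∎

## Appendix C: Proof of Theorem 2

*Converse.* Consider a code of rate $R$ and error probability $p_e$. Fix a value of the shared randomness at which the error probability is at most $p_e$. The sum $S$ is uniform and independent of $W_{-i}$, so $I(S;X_{-i})=0$. Fano's inequality and Theorem 1 with all $a_i=1$ give
$$(1-p_e)nR-\log2\le I(S;Y)\le-\tfrac n2\log\varepsilon.$$
Hence $C\le-\frac12\log\varepsilon$.

*Achievability.* Worker $i$ lowers its power so that its effective gain is $\tilde h_i=\min\{h_i,1/\alpha\}$. Then $1-\alpha\tilde h_i=b_i$, and Fact 3 gives every rate below $-\frac12\log\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

*Converse.* Fix the shared randomness, and let $D$ be the resulting error. The Gaussian rate-distortion bound and data processing give
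$$I(S;Y)\ge\frac d2\log\frac{\sum_js_j^2}{D},\qquad I(S;X_{-i})\le I(S;W_{-i})=\frac d2\log\frac{\sum_js_j^2}{s_i^2}.$$
Apply Theorem 1 with $a_i=s_i^{1/\ell}$. Step 2 of Appendix B shows that $a_i^2>\varepsilon(a)$ whenever $\pi_i>0$, so we may replace $n$ by its upper bound $\ell d$. This gives
$$\sum_i\pi_i\log\frac{s_i^2}D\le\sum_i\pi_i\log\frac{s_i^2}{\varepsilon(a)^\ell},$$
which is (7). Part (a) follows from (4).

*Achievability in (b).* By scaling, take $s=1$. Fix $\gamma,\eta>0$ such that
$$(1+\gamma^2)\big[(1+\eta)\varepsilon\big]^{\ell-1}<1,\tag{20}$$
and fix a large constant $L$. Let $\mathcal B\subset\mathbb R^m$ be the centered ball of radius $\sqrt m$. In Algorithm 1, take $\Lambda$ to be Haar-random with covolume $\operatorname{vol}(\mathcal B)/L$, and take
$$\mathcal T=\big\{x:\ \|x_{1:d}\|^2\le d(1+\eta)(1+\gamma^2)\varepsilon,\ \ \|x_{d+1:m}\|^2\le(m-d)(1+\eta)\varepsilon\big\}.$$
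The second constraint is absent when $\ell=2$. By Stirling's formula and (20), $\operatorname{vol}(\mathcal T)/\operatorname{vol}(\mathcal B)\to0$ as $d\to\infty$.

Given $\Lambda$, the $V_i$ are independent and uniform on its Voronoi cell. They are also independent of the gradients and the noise. Let $Q$ count the points of a uniform random coset of $\Lambda$ in $\mathcal B$. Then $\mathbb EQ=L$, and Fact 2 gives $\mathbb E[Q(Q-1)]=L^2$. Thus $Q$ has variance $L$, and Chebyshev's inequality gives $\Pr[V_i\notin\mathcal B]\le1/L$. The event $\Omega$ that all $V_i$ lie in $\mathcal B$ therefore has probability at least $1-N/L$.

Define
$$e=\alpha Z^{(1)}-\sum_ib_iW_i\sim\mathcal N(0,\varepsilon I_d),\qquad \nu=\alpha Z^{(2)}-\sum_ib_iV_i,\qquad T=\nu-Be.$$
By (4), $\alpha Y^{(1)}=S+e$. On $\Omega$, the coset in step 4 of the algorithm is $T+\Lambda$. If $\hat T=T$, then
$$\hat S-S=\frac{e+\gamma\nu_{1:d}}{1+\gamma^2}.\tag{21}$$

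On $\Omega$, the joint law of all variables is at most $L^N$ times a comparison law, under which the $V_i$ are independent, uniform on $\mathcal B$, and independent of $\Lambda$. Under the comparison law, each of the following events has probability tending to one:

- $T\in\mathcal T$, by the law of large numbers.
- No other point of $T+\Lambda$ lies in $\mathcal T$. By Fact 2, the expected number of such points is $L\operatorname{vol}(\mathcal T)/\operatorname{vol}(\mathcal B)\to0$.
- The right side of (21) has squared norm at most $d(1+\eta)\varepsilon/(1+\gamma^2)$, by the law of large numbers.

Since $L^N$ is constant, $\Omega$ and these three events hold together with probability at least $1-N/L-o(1)$ under the true law. In all cases $\|\hat S-S\|\le\|e\|+c\sqrt d$, with $c$ independent of $d$ and $L$. The Cauchy–Schwarz inequality on the failure event now gives
$$\limsup_{d\to\infty}\frac1d\mathbb E\|\hat S-S\|^2\le\frac{(1+\eta)\varepsilon}{1+\gamma^2}+O\big(\sqrt{N/L}\big).$$
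Let $L\to\infty$, then $\eta\to0$, and finally $1+\gamma^2\uparrow\varepsilon^{1-\ell}$. The bound tends to $\varepsilon^\ell$. ∎

## Appendix E: Proof of Theorem 4

Consider codes of rate $R$ with vanishing error probability, with the shared randomness fixed. Split $Z=Z_1+Z_2$ into independent Gaussian parts of variances $1/N$ and $1-1/N$, and put $\tilde Y=Y-Z_2$. Let $\tau=\max\{1,P/4\}$. With fresh standard Gaussian noise $Z'$, define
$$\xi_i=-\tfrac12\sqrt P\,X_i+\sqrt{\tau-1}\,Z',\qquad Y_i'=Y+\xi_i.$$
Since $(Y_i',\xi_i)$ determines $Y$,
$$I(S;Y)\le I(S;Y_i')+I(S;\xi_i\mid Y_i').\tag{22}$$

Because $S$ is independent of $X_{-i}$, the first term satisfies
$$I(S;Y_i')\le I(X_i;Y_i'\mid X_{-i})\le\frac n2\log\Big(1+\frac P{4\tau}\Big).$$
For the second term, note that $Z_2$ is independent of $(\xi_i,S,\tilde Y)$. Hence
$$\begin{aligned}I(S;\xi_i\mid Y_i')&\le I(\xi_i;S,\tilde Y,Y_i')\\&=I(\xi_i;S,\tilde Y)+I(\xi_i;\xi_i+Z_2\mid S,\tilde Y)\\&\le I(X_i;S,\tilde Y)+\frac n2\log\frac{P/4+\tau}{1-1/N}.\end{aligned}$$
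By independence of the inputs,
$$\sum_iI(X_i;S,\tilde Y)\le I(X;\tilde Y)+H(S\mid\tilde Y)\le\frac n2\log(1+N^2P)+H(S\mid Y).$$

Average (22) over $i$. Fano's inequality gives $H(S\mid Y)=o(n)$ and $I(S;Y)=nR-o(n)$. Since
$$\tfrac12\log\Big[\Big(1+\frac P{4\tau}\Big)\Big(\frac P4+\tau\Big)\Big]=\phi(P),$$
we obtain (8).

The sequence $C_N(P)$ is nonincreasing in $N$, since the server can simulate an extra worker. Its limit therefore exists. Fact 3 shows that the limit is at least $\frac12\log P$, which equals $\phi(P)$ for $P\ge4$. For $P\le e$, transmitting during a fraction $P/e$ of the frame at SNR $e$ achieves $P/(2e)$. The gap between $\phi$ and these rates is largest at $P=2e-4$. There it equals $\log(e/2)-1+2/e<0.0427$ nat, which is less than $0.062$ bit. ∎
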